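\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\dH}{\mathbb{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\inte}{\operatorname{int}}
\newcommand{\dil}{\operatorname{dil}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ulim}{\operatorname{limsup^*}}

\newtheorem{teo}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{coroll}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{defi}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{ex}{Example}[section]
\numberwithin{equation}{section}

\begin{document}
\title[Singularities of horizontal mean curvature flow]{Singularities of mean curvature flow in sub-Riemannian geometries: small convex bodies and thin necks.}
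\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove an analogue of the theorems of Huisken and Gage--Hamilton for the horizontal mean curvature flow of any smooth frame of rank $2\le m<n$ in $\R^n$. Every sufficiently small copy of a smooth uniformly convex body shrinks to a point, and its limit shape is an ellipsoid which depends on the body. In a Carnot group the intrinsic blow-up is a cylinder. More generally, for small copies of a smooth body with a defining function which is uniformly concave on horizontal slices, the arrival time is $C^{2,\alpha}$ in the interior, across characteristic points and singularities, and nondegenerate necks pinch along quadratic cones. No symmetry or group structure is assumed. A noncompact example in the Heisenberg group shows that, in general, blow-ups at a characteristic point need be neither unique nor self-similar.
\end{abstract}
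\maketitle

\section{Introduction.}
A closed convex hypersurface of Euclidean space, moving by mean curvature, shrinks to a point and becomes round. This was proved by Huisken \cite{H1} and, for curves, by Gage and Hamilton \cite{GH}. The same happens in a Riemannian manifold if the hypersurface is convex enough to dominate the ambient curvature \cite{H2}, for example if it is a small copy of a fixed uniformly convex one. The time at which a convex Euclidean flow reaches a given point, called the arrival time, is a $C^2$ function \cite{H3}. A dumbbell which pinches at its neck behaves differently: by a theorem of Colding and Minicozzi \cite{CM}, a flow with more than one singular time never has a $C^2$ arrival time.

In a sub-Riemannian geometry, normal and curvature are computed along vector fields $X_1,\dots,X_m$ which span only a part of the tangent space. The resulting horizontal mean curvature flow is degenerate at every point. It is also singular at the characteristic points, where all the $X_i$ are tangent to the hypersurface. For this reason the theory has been built on generalized solutions. Capogna and Citti \cite{CC} constructed viscosity solutions of the level set equation in Carnot groups. Dirr, Dragoni and von Renesse \cite{DDR} obtained them for general H\"ormander fields as value functions of a stochastic control problem, extending the Euclidean formulas of \cite{BCQ,ST}. We refer to \cite{FLM,BC} for uniqueness results in particular groups and to \cite{CNP} for a variational construction.

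Much less is known about the shape of these evolutions. In the Heisenberg group $\dH^1$, Ferrari, Liu and Manfredi \cite{FLM} found the evolution of the Kor\'anyi sphere explicitly and observed that it approaches an ellipsoid. Bombardieri, Fogagnolo and Franceschi \cite{BFF} recently constructed arrival times in $\dH^1$, Lipschitz for the right-invariant distance, for strictly mean convex surfaces which are either non-characteristic or axisymmetric with continuous curvature. They noticed that the intrinsic blow-up of the Kor\'anyi flow is a vertical cylinder, and conjectured the same for a suitable class of mean convex flows which vanish at a point. To our knowledge, the singularities of closed hypersurfaces have so far been described only for explicit solutions, and no classical solution with characteristic points was available for an open set of closed initial hypersurfaces.

In this paper we describe the whole evolution for an open set of initial data, for arbitrary smooth, linearly independent fields $X_1,\dots,X_m$ in $\R^n$, $2\le m<n$. The data are sufficiently small copies of a smooth body whose defining function is uniformly concave on the horizontal slices. We prove that the arrival time is of class $C^{2,\alpha}$, in the Euclidean sense, in the whole interior of the body (Theorem \ref{main}). Under a linear growth condition on the fields, its level sets are the zero sets of every bounded viscosity solution whose datum defines the body, and in particular those of the value function of \cite{DDR}.

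The singularities can then be read from a Taylor expansion. A small copy of a uniformly convex body shrinks to a point and, after Euclidean rescaling, converges to an ellipsoid (Theorem \ref{huisken}). The horizontal section of the ellipsoid is a round sphere. The rest of it remembers the initial body, so there is no universal limit shape. In a Carnot group the blow-up by intrinsic dilations is a round vertical cylinder. This proves the conjecture of \cite{BFF} for these bodies, in every Carnot group (Corollary \ref{carnot}). A thin dumbbell with a nondegenerate neck pinches along a quadratic cone, and its arrival time stays $C^2$ through the change of topology (Theorem \ref{morse}).

These results are perturbative. The admissible size depends on the body and on the fields, and our proof does not make it explicit. We do not know what happens to a large convex body, even in $\dH^1$. We do show that $C^2$ regularity is not a local consequence of the equation and of convexity: in $\dH^1$ there are convex translating solutions which spiral around their characteristic point (Theorem \ref{spiral}).

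The starting point of the proof is simple. At small Euclidean scales the fields are almost constant, and for constant fields each horizontal slice moves by Euclidean mean curvature flow. A characteristic point is then a point where a slice becomes extinct. So we have to perturb a family of Euclidean singularities. The perturbation contains second derivatives across the slices, a direction in which the limit problem has no smoothing. We regularize the equation within the set of controls of \cite{DDR}. Unlike the Riemannian approximation, this keeps the paraboloid of the shrinking spheres as an exact solution. We estimate the regularized solutions by blow-up, in the spirit of Simon \cite{Si}, and we avoid the loss of derivatives by a Bernstein argument based on an inequality of Oleinik \cite{OR}.

The paper is organized as follows.

In Section 2 we recall the level set equation, define classical arrival times and show that they determine the generalized evolution.

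In Section 3 we state the main theorem and deduce the description of the singularities.

In Section 4 we introduce the regularized problem, and in Section 5 we prove the a priori estimate and the main theorem.

In Section 6 we construct the spiralling solutions.

The Appendix contains the proofs of two lemmas used in Section 5.

\section{Horizontal mean curvature flow and arrival times.}
\subsection{The level set equation.}
Let $X=(X_1,\dots,X_m)$ be smooth vector fields on $\R^n$, $m\ge2$. Where they are independent, we regard them as an orthonormal basis of their span $\cH_q$. The H\"ormander condition is not needed in our proofs. We write $A:B=\tr(AB)$ and
$$
\cX u=(X_1u,\dots,X_mu),\qquad (\cX^2u)^*_{ij}=\tfrac12(X_iX_ju+X_jX_iu),\qquad \Pi(p)=I-\frac{p\otimes p}{|p|^2}.
$$
The level set equation of the horizontal mean curvature flow is
\begin{equation}\label{LS}
V_t=F(V),\qquad F(V):=\Pi(\cX V):(\cX^2V)^*.
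\end{equation}
It is invariant under changes of coordinates. In \cite{DDR} the controlled horizontal Brownian motions have generators $a:(\cX^2\,\cdot\,)^*$, where $a$ belongs to the set of symmetric matrices
$$
\cC=\{a:\ 0\le a\le I,\ \tr a=m-1\}.
$$
Set $\cC(p)=\{\Pi(p)\}$ for $p\ne0$ and $\cC(0)=\cC$. The notion of solution used there can be written as follows.

\begin{defi}
A bounded function $V$ on $[0,\infty)\times\R^n$, with semicontinuous envelopes $V^*$ and $V_*$, is a \emph{viscosity solution} of \eqref{LS} with datum $V_0$ if $V^*(0,\cdot)=V_*(0,\cdot)=V_0$ and the following holds for $\varphi\in C^2$ and $t>0$. At a local maximum of $V^*-\varphi$ we have $\varphi_t\le a:(\cX^2\varphi)^*$ for some $a\in\cC(\cX\varphi)$. At a local minimum of $V_*-\varphi$ we have $\varphi_t\ge a:(\cX^2\varphi)^*$ for some $a\in\cC(\cX\varphi)$.
\end{defi}

Under the assumptions of \cite[Section 5]{DDR}, one such solution is the value function, that is, the infimum over the controlled paths $\xi$ starting at $q$ of $\operatorname{ess\,sup}V_0(\xi(t))$. Whenever we speak of viscosity solutions we assume
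\begin{equation}\label{growth}
|X_i(q)|+|\nabla_{X_i}X_j(q)|\le C(1+|q|).
\end{equation}
We say that a bounded continuous $V_0$ \emph{defines} a compact set $K$ if $V_0<0$ in $\inte K$, $V_0=0$ on $\partial K$, $V_0>0$ outside $K$, and $\liminf_{|q|\to\infty}V_0>0$.

\subsection{Classical arrival times.}
\begin{defi}
A function $u\in C(K)\cap C^2(\inte K)$ is a \emph{classical arrival time} of the compact set $K$ if $u=0$ on $\partial K$ and, in $\inte K$,
\begin{equation}\label{AT}
a:(\cX^2u)^*=-1\qquad\text{for every }a\in\cC(\cX u).
\end{equation}
We then set $\Gamma_t=\{q\in K: u(q)=t\}$.
\end{defi}

The projections $\Pi(p)$ span the symmetric matrices. So \eqref{AT} says that $F(u)=-1$ where $\cX u\ne0$, which is the classical law of motion for $\Gamma_t$, and that
\begin{equation}\label{umbilic}
(\cX^2u)^*=-\frac{I}{m-1}\qquad\text{where }\cX u=0.
\end{equation}
Since $u$ has no interior minimum, it is positive in $\inte K$. It is unique by the next lemma, which we also use for $m=n$.

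\begin{lemma}\label{comp}
Let $D$ be open and bounded and let $u_1,u_2\in C(\overline D)\cap C^2(D)$. Suppose that $u_2$ satisfies \eqref{AT}, and that at each point $a:(\cX^2u_1)^*=-1$ for some $a\in\cC(\cX u_1)$. Then $u_1-u_2$ attains its maximum and its minimum on $\partial D$.
\end{lemma}
\begin{proof}
Let $\theta>1$. At an interior maximum of $u_1-\theta u_2$ we would have $\cC(\cX u_1)=\cC(\cX u_2)$ and $(\cX^2u_1)^*\le\theta(\cX^2u_2)^*$, hence $-1\le-\theta$. So the maximum is on $\partial D$, and we let $\theta\to1$. For the minimum take $0<\theta<1$.
\end{proof}

The next result does not rely on a comparison principle between two viscosity solutions.

\begin{prop}\label{consistent}
Assume \eqref{growth}. Let $B$ be a ball and let $g$ be smooth, with $g<0$ on $\partial B$ and $a:(\cX^2g)^*\le-c<0$ on $\overline B$ for all $a\in\cC$. Suppose that for all small $s\ge0$ the set $K^s=\{g\ge-s\}\cap B$ has a classical arrival time $u^s$, and put $K=K^0$, $u=u^0$. If $V$ is a viscosity solution whose datum defines $K$, then $V(t,\cdot)$ is negative on $\{u>t\}$, zero on $\Gamma_t$, and positive elsewhere.
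\end{prop}
\begin{proof}
Extend $u^s$ by zero. Let $\tau>0$ be small. Let $\Psi$ be smooth and nondecreasing, with constant values $c_-$ on $(-\infty,-2\tau]$ and $c_+$ on $[-\tau,\infty)$. The function $\Phi=\Psi(t-u^s)$ is $C^2$ for $t\ge0$ and constant outside $K^s$. Since $\Psi''=0$ wherever $\Psi'=0$, \eqref{AT} gives $\Phi_t=a:(\cX^2\Phi)^*$ for every $a\in\cC(\cX\Phi)$.

Let $\zeta\ge0$ be smooth, zero near $\overline B$, and equal to $\log|q|$ for large $q$. By \eqref{growth}, $|a:(\cX^2\zeta)^*|\le C$ for $a\in\cC$. Testing with $\Phi\pm\eps(\zeta+Ct+(t_1-t)^{-1})$ on $[0,t_1)$, we see that each of the inequalities $V\le\Phi$ and $V\ge\Phi$ persists if it holds at $t=0$. We take first $c_-=\max_{\{u^s\ge\tau\}}V_0$ and $c_+=\sup V$, and then $c_-=\inf V$ and $c_+=\inf_{\{u^s\le2\tau\}}V_0$. This yields
\begin{equation}\label{twobounds}
V\le\max_{\{u^s\ge\tau\}}V_0\ \text{ on }\{u^s\ge t+2\tau\},\qquad
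V\ge\inf_{\{u^s\le2\tau\}}V_0\ \text{ on }\{u^s\le t\}.
\end{equation}
With $s=0$ and $\tau\to0$ we get $V<0$ on $\{u>t\}$ and $V\ge0$ elsewhere.

If $C>1/c$, then $u^s-Cg$ has no maximum in $\inte K^s$, so $u^s\le C(g+s)$ on $K^s$. Lemma \ref{comp} now gives $0<u^s-u\le Cs$ on $K$ for $s>0$. Hence the first bound in \eqref{twobounds} gives $V\le\max_{K^s}V_0$ on $\Gamma_t$, and this tends to $0$ with $s$. Finally, if $q\notin K$ or $u(q)<t$, then $u^s(q)\le t$ for some $s>0$. The second bound, with $2\tau<\min_Ku^s$, gives $V(t,q)>0$.
\end{proof}

\subsection{The Euclidean flow of convex bodies.}
We call a convex body \emph{uniformly convex} if its boundary is smooth with positive principal curvatures. We use the following classical result. See also \cite{AB} for $m=2$, and \cite{IS,St} for the rescaling used here.

\begin{teo}[\cite{H1,GH}]\label{euclid}
The mean curvature flow of a uniformly convex body $D\subset\R^m$ stays smooth and uniformly convex, and shrinks to a point $x_D$ at a time $T(D)$. Let $R=\sqrt{2(m-1)(T(D)-t)}$. For small $R$ the moving hypersurface is $\{x_D+R(1+\varphi)\omega:\omega\in S^{m-1}\}$, where $\varphi$ and all its derivatives in $\omega$ and $\log R$ are $O(R^\alpha)$ for some $\alpha>0$.
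\end{teo}

The constants in these estimates depend on $D$ only through upper and lower bounds for its principal curvatures and bounds for the derivatives of its second fundamental form. They are therefore uniform on families which are compact in $C^\infty$. We may assume
\begin{equation}\label{alpha}
0<\alpha<\min\Big\{1,\frac2{m-1}\Big\}.
\end{equation}
Solving for $t$, we find that the arrival time is $U=T(D)-|x-x_D|^2(1+\tilde\varphi)/(2(m-1))$, where $\tilde\varphi$ has the same decay in terms of $|x-x_D|$. So $U$ is smooth on $D\setminus\{x_D\}$ and, with uniform constants,
\begin{equation}\label{E}
\begin{gathered}
\|U\|_{C^{2,\alpha}(D)}\le C,\qquad D^2U(x_D)=-\frac I{m-1},\qquad |DU|\ge c|x-x_D|,\\
|D^iU|\le C_i|x-x_D|^{2+\alpha-i}\quad(i\ge3).
\end{gathered}
\end{equation}
We also need a standard consequence of the comparison principle.

\begin{lemma}\label{BM}
For uniformly convex bodies, $\sqrt{T(D_1+D_2)}\ge\sqrt{T(D_1)}+\sqrt{T(D_2)}$.
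\end{lemma}
\begin{proof}
The support function of a convex flow satisfies $s_t=-\tr\big((\nabla^2s+sI)^{-1}\big)$ on the sphere. The function $A\mapsto\tr A^{-1}$ is convex on positive matrices, so a convex combination of two solutions is a subsolution. By comparison, $T((1-\theta)D_1+\theta D_2)\ge\min\{T(D_1),T(D_2)\}$. Apply this to the bodies $D_i/\sqrt{T(D_i)}$ and use that $\sqrt T$ is homogeneous of degree one.
\end{proof}

\section{Evolution of small bodies through their singularities.}
Let $2\le m<n$ and write $q=(x,z)\in\R^m\times\R^{n-m}$. We denote by $\partial=(\partial_{x_1},\dots,\partial_{x_m})$ the flat frame.

\begin{defi}
A function $g^\circ\in C^\infty(\R^n)$ is \emph{admissible} if $K^\circ=\{g^\circ\ge0\}$ is compact and not empty, $Dg^\circ\ne0$ on $\{g^\circ=0\}$, and $D_x^2g^\circ\le-cI$ for some $c>0$.
\end{defi}

No concavity in $z$ is required. Let $Z^\circ\subset\R^{n-m}$ be the projection of $\inte K^\circ$. For $z\in Z^\circ$ the slice $K^\circ_z=\{x:g^\circ(x,z)\ge0\}$ is uniformly convex. We call $u^\circ(\cdot,z)$ its Euclidean arrival time and $T^\circ(z)$ its extinction time. We fix an open ball $B\supset K^\circ$, and for $g$ near $g^\circ$ we put $K=\{g\ge0\}\cap B$. Neighborhoods refer to locally uniform convergence of all derivatives.

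Our main result is the following.

\begin{teo}\label{main}
Let $g^\circ$ be admissible and let $N\ge4$. There are $\alpha\in(0,1)$ and a neighborhood $\cU$ of $(g^\circ,\partial)$ such that the following holds for $(g,X)\in\cU$.
\begin{enumerate}
\item $K$ has a classical arrival time $u$ with respect to $X$, and $u\in C^{2,\alpha}_{\rm loc}(\inte K)$.
\item The set $\{\cX u=0\}$ is a $C^{1,\alpha}$ submanifold of $\inte K$, of dimension $n-m$ and transversal to $\cH$. Away from it, $u$ is of class $C^{N-1}$.
\item The critical points of $u$ lie in a compact subset of $\inte K^\circ$ which does not depend on $(g,X)$. As $(g,X)\to(g^\circ,\partial)$, we have $u\to u^\circ$ in $C^2_{\rm loc}(\inte K^\circ)$.
\item If \eqref{growth} holds, every viscosity solution of \eqref{LS} whose datum defines $K$ has the zero set $\Gamma_t$ at each time $t\ge0$.
\end{enumerate}
\end{teo}

The proof is given in Section 5. Nothing is assumed on the horizontal Hessian of $g$ at the characteristic points of $\partial K$ beyond concavity. Nevertheless \eqref{umbilic} holds at all the characteristic points at positive times.

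\begin{rem}[Small copies]\label{small}
Let $X$ be any frame which is linearly independent at $q_0$. Choose linear coordinates in which $X_i(q_0)=\partial_{x_i}$. The fields $X^\eps(q)=X(q_0+\eps q)$ tend to $\partial$ as $\eps\to0$. If $u^\eps$ is the arrival time of $K^\circ$ for $X^\eps$, then $\eps^2u^\eps((q-q_0)/\eps)$ is that of $q_0+\eps K^\circ$ for $X$. So the theorem applies to all sufficiently small copies of $K^\circ$, and to their small smooth perturbations. In a Carnot group, with exponential coordinates and $q_0=0$, the dilation $\dil_{1/\eps}$ maps $\eps K^\circ$ to the body obtained by stretching $K^\circ$ by $\eps^{1-i}$ in the $i$-th layer. There ``small'' may be replaced by ``vertically elongated''.
\end{rem}

The theorem contains the case $(g,X)=(g^\circ,\partial)$, so $u^\circ$ is $C^2$ in $(x,z)$. By the implicit function theorem the extinction point $\gamma^\circ(z)$ of $K_z^\circ$ is $C^1$ in $z$, and $DT^\circ(z)=D_zu^\circ(\gamma^\circ(z),z)$. Hence $T^\circ\in C^2$, and the critical points of $u^\circ$ correspond to those of $T^\circ$. At such a point $D^2T^\circ$ is the Schur complement of the block $D_x^2u^\circ=-I/(m-1)$ in $D^2u^\circ$.

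\begin{teo}\label{morse}
Let $g^\circ$ be admissible, and suppose that the critical points of $T^\circ$ are nondegenerate. For $(g,X)$ close enough to $(g^\circ,\partial)$, the arrival time $u$ has finitely many critical points. They are nondegenerate and in bijection with those of $T^\circ$, the Morse index being increased by $m$. Away from them, $\Gamma_t$ is a $C^{2,\alpha}$ hypersurface for $t>0$. Let $q_*$ be one of them, let $t_*=u(q_*)$, and let $Q(\xi)=-\frac12\langle D^2u(q_*)\xi,\xi\rangle$. Then, locally in $C^2$,
$$
\frac{\Gamma_t-q_*}{\sqrt{t_*-t}}\to\{Q=1\}\ \text{ as }t\uparrow t_*,\qquad
\frac{\Gamma_t-q_*}{\sqrt{t-t_*}}\to\{Q=-1\}\ \text{ as }t\downarrow t_*,
$$
with error $O(|t-t_*|^{\alpha/2})$. The tangent cone of $\Gamma_{t_*}$ at $q_*$ is $\{Q=0\}$. Moreover
\begin{equation}\label{round}
Q\Big(\sum_i\xi_iX_i(q_*)\Big)=\frac{|\xi|^2}{2(m-1)}\qquad\text{for }\xi\in\R^m.
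\end{equation}
\end{teo}
\begin{proof}
By the preceding discussion the critical points of $u^\circ$ are nondegenerate, with the stated index. They lie in a compact set, so they are finite in number. Theorem \ref{main}(3) transfers these properties to $u$. Since $u\in C^{2,\alpha}$,
$$
\ell^{-2}\big(t_*-u(q_*+\ell\xi)\big)=Q(\xi)+O(\ell^\alpha)\qquad\text{in }C^2_{\rm loc},
$$
and $DQ\ne0$ away from the origin. This gives the limits. Identity \eqref{round} is \eqref{umbilic} at a point where $Du=0$.
\end{proof}

The assumption on $T^\circ$ holds for a dense set of bodies. Indeed, dilating the slice $K_z^\circ$ by $e^{\xi\cdot z}$ adds $2\xi\cdot z$ to $\log T^\circ$, and Sard's theorem applies to the $C^1$ map $D\log T^\circ$. For convex bodies the assumption always holds.

\begin{teo}\label{huisken}
Let $X_1,\dots,X_m$ be smooth vector fields on $\R^n$, $2\le m<n$, linearly independent at $q_0$. Let $K^\circ\subset\R^n$ be a uniformly convex body. There is $\eps_0>0$ such that, for $0<\eps<\eps_0$, the body $q_0+\eps K^\circ$ has a classical arrival time $u$ with a single critical point $q_*$. For $0<t<T=u(q_*)$ the set $\Gamma_t$ is a $C^{2,\alpha}$ hypersurface diffeomorphic to a sphere. As $t\uparrow T$,
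$$
\frac{\Gamma_t-q_*}{\sqrt{T-t}}\longrightarrow E\qquad\text{in }C^2,\text{ with error }O\big((T-t)^{\alpha/2}\big),
$$
where $E$ is an ellipsoid and $E\cap\cH_{q_*}$ is the sphere of radius $\sqrt{2(m-1)}$. Under \eqref{growth}, $\Gamma_t$ is the zero set of every viscosity solution whose datum defines the body.
\end{teo}
\begin{proof}
Use the coordinates of Remark \ref{small}. The body $K^\circ$ has an admissible defining function with $D^2g^\circ\le-cI$: take one minus the square of its gauge with respect to an interior point, smoothed near that point. If $z\pm\xi\in Z^\circ$, uniform concavity gives
$$
\tfrac12K^\circ_{z+\xi}+\tfrac12K^\circ_{z-\xi}+c'|\xi|^2\,\overline{B_1}\subset K^\circ_z,
$$
where $B_1$ is the unit ball of $\R^m$. By Lemma \ref{BM}, $D^2\sqrt{T^\circ}\le-c''I$ on the convex set $Z^\circ$. Since $T^\circ\to0$ at $\partial Z^\circ$, the function $T^\circ$ has exactly one critical point, a nondegenerate maximum.

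By Theorem \ref{morse} and Remark \ref{small}, the same is true of $u$ for small $\eps$. So $\Gamma_t$ lies within distance $C\sqrt{T-t}$ of $q_*$, and the local convergence to $E=\{Q=1\}$ is global. There are no other critical values, so all the $\Gamma_t$ with $0<t<T$ are diffeomorphic to $E$. The last assertion is Theorem \ref{main}(4).
\end{proof}

\begin{rem}[No universal shape]
Let $Q^\circ$ be any positive definite quadratic form with $Q^\circ(x,0)=|x|^2/(2(m-1))$, and let $K^\circ=\{Q^\circ\le1\}$. Then $u^\circ=1-Q^\circ$, so $E\to\partial K^\circ$ as $\eps\to0$ by Theorem \ref{main}(3). Thus every ellipsoid with the prescribed horizontal section is approximated by limit shapes.
\end{rem}

\begin{coroll}\label{carnot}
In a Carnot group with exponential coordinates, let $q_*$ be a critical point of an arrival time given by Theorem \ref{main} or Theorem \ref{huisken}, and let $t_*=u(q_*)$. As $t\uparrow t_*$, the sets $\dil_{1/\sqrt{t_*-t}}(q_*^{-1}\cdot\Gamma_t)$ converge locally in $C^2$ to the cylinder $\{|x|^2=2(m-1)\}$, where $x$ is the component in the first layer.
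\end{coroll}
\begin{proof}
After a left translation, $q_*=0$. Since $\dil_\ell(x,z)=\ell\,(x,O(\ell))$, \eqref{umbilic} gives $\ell^{-2}(t_*-u\circ\dil_\ell)\to|x|^2/(2(m-1))$ in $C^2_{\rm loc}$.
\end{proof}

\begin{ex}
In $\dH^1$, Theorem \ref{huisken} covers the Euclidean balls of small radius around any given point. For a dumbbell take $g^\circ=h(z)-|x|^2$, so that $T^\circ=h/2$. Suppose that $\{h\ge0\}$ is a bounded interval on which the only critical points of $h$ are two interior maxima and one positive minimum, all nondegenerate. For small $\eps$, the body $\{|x|^2\le h(\eps z)\}$ pinches at one point along a quadratic cone. The two remaining pieces then vanish with ellipsoidal profiles. The same holds for all its small smooth perturbations, symmetric or not.
\end{ex}

\section{A regularized exit time problem.}
\subsection{Normalization and charts.}
Let $c^\circ(z)$ be the maximum point of $g^\circ(\cdot,z)$. For $(g,X)$ near $(g^\circ,\partial)$ and $z$ in a large cube, the equation $\cX g(c(z),z)=0$ has a smooth solution $c$ near $c^\circ$. On compact sets the map
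$$
(x,z)\mapsto(c(z),z)+\sum_ix_iX_i(c(z),z)
$$
is close to the shear $(x,z)\mapsto(x+c^\circ(z),z)$, which preserves the flat frame. We use these maps as coordinates. Thus we may assume, for $(g,X)$ and for $(g^\circ,\partial)$, that
\begin{equation}\label{normal}
\begin{gathered}
X_i(0,z)=\partial_{x_i},\qquad g=h(z)-P(x,z),\\
P(0,z)=0,\qquad D_xP(0,z)=0,\qquad D^2_xP\ge cI.
\end{gathered}
\end{equation}
Only a fixed bounded range of $x$ will matter. Note that $Dh^\circ\ne0$ on $\{h^\circ=0\}$. Outside a neighborhood of $\overline{Z^\circ}$ we interpolate, with a fixed cut-off in $z$, between $(h,P,X)$ and $(-1,|x|^2,\partial)$. This changes nothing near $K$, preserves \eqref{normal}, and allows us to let $z$ vary in a torus.

The slices of $K$ collapse where $h=0$. To keep them open, fix a smooth nondecreasing $H$ with $H=1$ on $(-\infty,0]$ and $H(s)=s$ for $s\ge2$. For $\delta\in(0,1)$ put $h_\delta=\delta H(h/\delta)$. Then $h_\delta\ge\delta$, $h_\delta=h$ where $h\ge2\delta$, and
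\begin{equation}\label{slow}
|D^ih_\delta|\le C_ih_\delta^{1-i}\qquad(i\ge1)
\end{equation}
uniformly in $\delta$. For $\lambda\in[0,1]$ we consider the deformed data
\begin{equation}\label{deformed}
h_\delta,\qquad h_\delta-\lambda P-(1-\lambda)|x|^2,\qquad\partial+\lambda(X-\partial).
\end{equation}
\emph{Until we let $\delta\to0$ in Section 5.2, the letters $h,g,X$ denote these deformed data.}

Let $\eta\in(0,1)$ be a further parameter. The \emph{chart at $z_0$} is given by
$$
x=\rho x',\qquad z=z_0+\eta\rho^2z',\qquad \rho^2=h(z_0).
$$
In it we replace the frame by $X'=\rho X$, and functions such as $u,g,h$ by $u'=u/\rho^2$, $g'=g/\rho^2$, $h'=h/\rho^2$. The quantities $\cX u/\sqrt h$, $(\cX^2u)^*$ and $g/h$ keep their form. The operator
$$
\Delta_\eta u:=\Delta_xu+\eta^2h\,\Delta_zu\qquad\text{becomes}\qquad\Delta_{x'}u'+h'\Delta_{z'}u'.
$$

A \emph{configuration} consists of normalized data and of the parameters $\eta,\delta,\lambda$. A sequence of configurations is \emph{flattening} if $\eta_j,\delta_j\to0$, the undeformed data tend to $(g^\circ,\partial)$, and $\eta_j^{-1}(X^{(j)}-\partial)\to0$ in $C^\infty$, where $X^{(j)}$ is the $j$-th frame. Given such a sequence and any points $z_j$, in the charts at $z_j$ we have, along a subsequence,
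\begin{equation}\label{flatten}
h'\to1,\qquad X'\to\partial,\qquad g'\to G(x')\qquad\text{in }C^\infty_{\rm loc}.
\end{equation}
The first limit follows from \eqref{slow}. For the second, the $z'$-components of $X'$ are the $z$-components of $X$ divided by $\eta\rho$, and the latter vanish at $x=0$. In the third, $G$ belongs to the closure $\cG$ of the family
$$
1-\lambda\rho^{-2}P^\circ(\rho x,z)-(1-\lambda)|x|^2,
$$
where $\rho>0$ is bounded, $\lambda\in[0,1]$, and $z$ is in the torus. By \eqref{normal}, $\cG$ is a $C^\infty$-compact family of uniformly concave functions with maximum $G(0)=1$. We fix $\alpha$ as in \eqref{alpha} and \eqref{E} for the bodies $\{G\ge0\}$, $G\in\cG$.

\subsection{The collar.}
To avoid boundary estimates for a degenerate equation, we continue the problem a little beyond $\{g=0\}$. Suppose that $\cX g\ne0$ and $F(g)<0$ on this hypersurface. Let $w$ be a smooth positive multiple of $g$, and let $c$ be smooth. Then
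\begin{equation}\label{jets}
\begin{aligned}
F(w)&=(w/g)F(g)+O(g),\\
F(w+cg^{i+1})&=F(w)+(i+1)\,cF(g)g^i+O(g^{i+1})\qquad(i\ge1).
\end{aligned}
\end{equation}
Indeed $\Pi(\cX w)\cX g=O(g)$, and $\cX(w+cg^{i+1})$ is parallel to $\cX w$ up to $O(g^{i+1})$. Therefore the recursion
$$
v_1=-\frac g{F(g)},\qquad v_{i+1}=v_i+\frac{F(v_i)+1}{i+1}\,v_1
$$
gives $F(v_i)+1=O(g^i)$. It commutes with the passage to a chart. We put $v=v_{N+2}$.

Apply this first to $G\in\cG$ and the flat frame. By compactness there is $\kappa\in(0,\frac14)$ such that, on $\{|G|\le2\kappa\}$, the recursion is defined, $Dv\ne0$, $v/G$ lies between two positive constants, and $|F(v)+1|\le\frac14$. Fix a smooth $\chi_0$ which is positive on $(-\infty,-\kappa/2)$ and zero elsewhere. We take it so small that $\chi_0(G)(|\Delta v|+|Dv|^2/|v|)\le\frac14$ on $\{-2\kappa\le G<0\}$ for all $G\in\cG$.

For a configuration we now define
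$$
\Omega=\{g>-\kappa h\},\qquad\chi=\chi_0(g/h),\qquad f=\begin{cases}1&\text{if }g\ge0,\\-F(v)&\text{if }g<0.\end{cases}
$$
The function $f$ is of class $C^{N+1}$. The values of $f$ and $\chi$ are not rescaled in a chart. We only consider configurations in which $v$ is defined on $\{|g|\le\kappa h\}$ and satisfies there $\cX v\ne0$, $0<v/g\le C$, and
\begin{equation}\label{collar}
f\ge\frac23,\qquad\chi\Big(|\Delta_\eta v|+\frac{|D_xv|^2+\eta^2h|D_zv|^2}{|v|}\Big)\le\frac13.
\end{equation}
By \eqref{flatten}, this holds eventually along every flattening sequence.

For $G\in\cG$ let $\Omega_G=\{G>-\kappa\}\subset\R^m$. Let $U_G$ be the Euclidean arrival time on $\{G\ge0\}$, continued by $v$ to $\overline{\Omega_G}$. Call $x_G$ its maximum point and $T_G$ its maximum. By \eqref{jets} and induction, the arrival time and $v$ differ by $O(G^{N+3})$ near $\{G=0\}$. So $U_G$ is of class $C^{N+2}$ away from $x_G$. It satisfies \eqref{E} on $\overline{\Omega_G}$ for $i\le N$, and
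\begin{equation}\label{UG}
a:D^2U_G=-f\qquad\text{for every }a\in\cC(DU_G).
\end{equation}

\subsection{The equation.}
Set
$$
a_\delta(p)=I-\frac{p\otimes p+\delta^2I/m}{|p|^2+\delta^2},\qquad u^\flat=\frac{h-|x|^2}{2(m-1)}.
$$
The matrix $a_\delta(p)$ is smooth in $p$ and belongs to $\cC$, so it is an admissible feedback control. We study
\begin{equation}\label{R}
\left\{\begin{aligned}
&a_\delta\Big(\frac{\cX u}{\sqrt h}\Big):(\cX^2u)^*+f+\chi\Delta_\eta(u-v)+\delta\Delta_\eta(u-u^\flat)=0&&\text{in }\Omega,\\
&u=v&&\text{on }\partial\Omega.
\end{aligned}\right.
\end{equation}
Where $g\ge0$, the first two terms form the equation of a mean exit time under this feedback. The third term acts only near $\partial\Omega$, and the last one makes the problem elliptic.

Let $r=(|\cX u|^2/h+\delta^2)^{1/2}$, and let $\Omega'$ be the image of $\Omega$ in a chart. We denote by $[u]$ the supremum, over all charts, of the larger of the two numbers
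\begin{equation}\label{norm}
\|u'\|_{C^{2,\alpha}(\Omega'\cap\{|z'|\le1\})},\qquad\sup_{\Omega'\cap\{|z'|\le1\}}\ \sum_{i=3}^Nr^{i-2-\alpha}|D^iu'|.
\end{equation}
Let $M_0$ be the supremum of the same numbers for the functions $U_G$, $G\in\cG$, with $r=|DU_G|$. It is finite by \eqref{E}. We set $M=M_0+1$.

\section{Existence of a classical arrival time.}
\subsection{The a priori estimate.}
We need two lemmas, which are proved in the Appendix. We write $a_0=\Pi$.

\begin{lemma}\label{liouville}
Let $d\ge0$. If $\psi\in C^2(\R^m)$ satisfies $a_d(x):D^2\psi=0$ for $x\ne0$ and $|\psi|\le C(1+|x|)^{2+\alpha}$, then $\psi$ is affine.
\end{lemma}

The second lemma turns a bound on the derivatives of order $N$ into their convergence. We write $\ulim w_j(q)=\limsup_{j\to\infty,\,q'\to q}w_j(q')$, and $|D_z^N\psi|^2$ for the sum of $(\partial^\beta\psi)^2$ over the multi-indices of length $N$ which involve only $z$.

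\begin{lemma}\label{top}
Let $N\ge4$. On an open subset of $\R^n$, let $\psi_j\in C^{N+2}$ be locally bounded in $C^N$, tend to $0$ locally uniformly, and solve
$$
\cA_j(q,D\psi_j):D^2\psi_j+\cB_j(q,D\psi_j)=0,\qquad\cA_j\ge0.
$$
Suppose that $(\cA_j,\cB_j)\to(\cA,\cB)$ in $C^N$ near each point $(q,p)=(q,0)$, that the limit is independent of $z$, and that $\cB(q,0)=0$. Let $L=\cA(q,0):D^2+\cB_p(q,0)\cdot D$.
\begin{enumerate}
\item The function $w=\ulim|D_z^N\psi_j|^2$ satisfies $Lw\ge0$ in the viscosity sense.
\item Suppose that, near $q_0=(x_0,z_0)$, we have $w=0$ and $L=L'+\chi\Delta$, where $L'$ differentiates only in $x$, and $\chi(x)$ is smooth and vanishes to infinite order at $x_0$. Suppose also that one of the following holds:
\begin{enumerate}
\item $L'$ is elliptic in $x$;
\item the kernel of the principal $m\times m$ matrix of $L'$ is spanned by $Ds\ne0$, for a function $s(x)$ of class $C^{N+2}$ with $L's(x_0)\ne0$.
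\end{enumerate}
Then $\ulim|D^N\psi_j|(q_0)=0$.
\end{enumerate}
\end{lemma}

\begin{prop}\label{apriori}
Let $u_j$ solve \eqref{R} along a flattening sequence, with $[u_j]\le M$. Then $\limsup_j[u_j]\le M_0$. Moreover, for large $j$, $\cX u_j$ has exactly one zero $(\gamma_j(z),z)$ in each slice of $\overline\Omega$, and
\begin{equation}\label{axis}
|\cX u_j(x,z)|\ge c_0|x-\gamma_j(z)|,\qquad g(\gamma_j(z),z)\ge c_0h(z),
\end{equation}
where $c_0>0$ depends only on $\cG$.
\end{prop}
\begin{proof}
It suffices to work in the charts at an arbitrary sequence of points $z_j$, passing to subsequences when needed. We omit the primes, assume \eqref{flatten}, and write $U=U_G$. Since $h\to1$, neighboring charts differ by translations and by dilations with factors tending to $1$. So the bounds \eqref{norm} hold with $M+o(1)$ on every fixed translate of the slab $\{|z|\le1\}$. By Schauder theory \cite{GT}, each $u_j$ is of class $C^{N+2}$.

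\smallskip
\emph{Step 1: $u_j\to U$ locally in $C^2$, up to the boundary.}
A subsequence converges in this sense to a bounded function $u_\infty$ on $\overline{\Omega_G}\times\R^{n-m}$. It equals $U$ on the boundary, and at each interior point
$$
a:D_x^2u_\infty+f+\chi\Delta(u_\infty-U)=0\qquad\text{for some }a\in\cC(D_xu_\infty).
$$
Let $\theta>1$. At an interior maximum of $u_\infty-\theta U-\eps|z|^2$ we have $\cC(D_xu_\infty)=\cC(DU)$. Then \eqref{UG} and \eqref{collar} give
$$
0\le(\theta-1)(-f+\chi\Delta U)+C\eps\le-\tfrac13(\theta-1)+C\eps,
$$
which is false for small $\eps$. Letting $\eps\to0$ and $\theta\to1$, we get $u_\infty\le U$. The opposite inequality is obtained in the same way with $\theta<1$.

In particular $\cX u_j\to DU$ in $C^1$. By \eqref{E} and compactness, $|DU|\ge2c_0|x-x_G|$ and $G(x_G)\ge2c_0$ for some $c_0>0$. Since the zero $x_G$ of $DU$ is nondegenerate, \eqref{axis} follows.

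\smallskip
\emph{Step 2: the convergence is in $C^N$, locally away from $\{x=x_G\}$.}
Where $\chi>0$ the equations are locally uniformly elliptic, with coefficients bounded in $C^{N-1}$. The Schauder estimates give bounds in $C^{N,1/2}$, hence convergence in $C^N$ up to the boundary.

On $(\Omega_G\setminus\{x_G\})\times\R^{n-m}$ we apply Lemma \ref{top} to $\psi_j=u_j-U$. The limit operator is $L=L'+\chi\Delta$, where $L'$ is the linearization at $U$ of $\Pi(D_xu):D_x^2u$. Its principal matrix is $\Pi(DU)$, and $L'U=-f$ by homogeneity. The function $w$ vanishes where $\chi>0$, and by \eqref{norm}
$$
w\le C|DU|^{4+2\alpha-2N}\le C(T_G-U)^{2+\alpha-N}.
$$
Let $\Phi=(T_G-U)^{-N}+|z|^2$. If $w-\eps\Phi$ were positive somewhere, it would attain its maximum at a point with $x\ne x_G$ and $\chi=0$. There $L\Phi=-Nf(T_G-U)^{-N-1}<0$, contrary to Lemma \ref{top}(1). So $w=0$. Lemma \ref{top}(2), with $s=U$, gives the convergence at the points where $\chi=0$.

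\smallskip
\emph{Step 3: blow-up at the zeros of $\cX u_j$.}
Let $o_j$ be zeros of $\cX u_j$ in the slab $\{|z|\le1\}$. Let $\ell_j\to0$ with $\ell_j\ge\delta_j$, and assume $(m-1)\delta_j/\ell_j\to d$. Let $Q_j$ be the Taylor polynomial of degree two of $u_j$ at $o_j$, and put
$$
\varphi_j(q)=\ell_j^{-2-\alpha}(u_j-Q_j)(o_j+\ell_jq).
$$
Set $\Sigma=\{x=0\}$ if $d=0$, and $\Sigma=\emptyset$ otherwise. We claim that
\begin{equation}\label{claim}
\varphi_j\to0\qquad\text{in }C^2_{\rm loc}(\R^n)\text{ and in }C^N_{\rm loc}(\R^n\setminus\Sigma).
\end{equation}

By Step 1, $\ell_j^{-1}\cX u_j(o_j+\ell_jq)\to-x/(m-1)$ locally uniformly. With $Q_j$ in place of $u_j$, the same holds in $C^\infty_{\rm loc}$. By \eqref{norm}, $\varphi_j$ is bounded in $C^{2,\alpha}_{\rm loc}$ and, on each compact set and for large $j$,
\begin{equation}\label{blowbounds}
|\varphi_j|\le C|q|^{2+\alpha},\qquad|D^i\varphi_j|\le C(|x|+d)^{2+\alpha-i}\quad(3\le i\le N).
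\end{equation}
Here $C$ does not depend on the compact set, which for the second bound must avoid $\Sigma$. Let $\varphi$ be a limit of the $\varphi_j$. It is of class $C^3$ off $\Sigma$.

Near $o_j$ we have $f=1$ and $\chi=0$. Since $\tr a_\delta=m-1$, we can write $f=a_\delta:I/(m-1)$. Put
$$
S_j=\ell_j^{-\alpha}\Big((\cX^2u_j)^*(o_j)+\frac I{m-1}\Big),
$$
and let $\sigma_j(q)$ be the $m\times n$ matrix of the frame at $o_j+\ell_jq$. Dividing \eqref{R} by $\ell_j^\alpha$, we get
\begin{equation}\label{bloweq}
\hat a_j(q,D\varphi_j):\big(S_j+\sigma_jD^2\varphi_j\sigma_j^T+e_j(q,D\varphi_j)\big)+\delta_j(\Delta_x+h\Delta_z)\varphi_j=\tilde e_j(q).
\end{equation}
In $C^\infty_{\rm loc}$ we have $\sigma_j\to(I,0)$, $e_j=O(\ell_j^{1-\alpha})$ and $\tilde e_j=O(\delta_j\ell_j^{-\alpha})\to0$. For $q\notin\Sigma$ we also have $\hat a_j(q,p)\to a_d(x)$ in $C^\infty_{\rm loc}$.

The matrices $a_d(x)$, $x\ne0$, span the symmetric matrices, because their limits as $|x|\to\infty$ do. Evaluating \eqref{bloweq} at finitely many points, we see that $S_j$ is bounded. We may assume $S_j\to S$. Then $a_d(x):(S+D_x^2\varphi)=0$ for $x\ne0$. By Lemma \ref{liouville},
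$$
\varphi(x,z)=\varphi^0(z)+\varphi^1(z)\cdot x-\tfrac12\langle Sx,x\rangle.
$$
So $\varphi^0$ and $\varphi^1$ are $C^3$, and $D^3\varphi$ is affine in $x$. By \eqref{blowbounds}, $D^3\varphi$ tends to $0$ as $|x|\to\infty$, hence it vanishes. Thus $\varphi$ is a quadratic polynomial with $|\varphi|\le C|q|^{2+\alpha}$. We conclude that $\varphi=0$ and $S=0$.

Now Lemma \ref{top} applies to \eqref{bloweq} on $\R^n\setminus\Sigma$, with $L=a_d(x):D_x^2$ and $w\le C(|x|+d)^{4+2\alpha-2N}$. Let $\Phi=|z|^2-|x|^2$ if $d>0$, and $\Phi=|z|^2-|x|^2+|x|^{-2N}$ if $d=0$. In both cases $L\Phi<0$. So the maximum of $w-\eps\Phi$ over $\{|x|\le R\}\setminus\Sigma$, which exists, is attained on $\{|x|=R\}$. Letting $\eps\to0$ and then $R\to\infty$, we get $w=0$. We apply Lemma \ref{top}(2), using (a) if $d>0$ and (b) with $s=|x|^2$ if $d=0$. This proves \eqref{claim}.

\smallskip
\emph{Step 4: conclusion.}
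Consider the sum in \eqref{norm} at points $q_j$ of the slab. If $r(q_j)$ stays away from $0$, its upper limit is at most $M_0$ by Step 2. If $r(q_j)\to0$, use Step 3 with $\ell_j=r(q_j)$ and with $o_j$ in the slice of $q_j$. By \eqref{axis} the points $\hat q_j=(q_j-o_j)/\ell_j$ are bounded. Their limits satisfy $|x|^2+d^2=(m-1)^2$, so they are not in $\Sigma$. The sum equals $\sum_i|D^i\varphi_j(\hat q_j)|$, and this tends to $0$.

The $C^2$ norms converge by Step 1. It remains to consider the H\"older quotient of $D^2u_j$ at two points $q_j,\tilde q_j$, at distance $t_j$. If $t_j$ stays away from $0$, the quotient tends to one of $D^2U$. If $t_j/r(q_j)\to0$, we use that $r$ is uniformly Lipschitz. The bound on $D^3u_j$ then shows that the quotient is at most $CM(t_j/r(q_j))^{1-\alpha}$, which tends to $0$. In the remaining case $t_j\to0$ and $r(q_j)\le Ct_j$. The quotient then tends to $0$ by \eqref{claim}, with $\ell_j=t_j+r(q_j)$.
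\end{proof}

\subsection{Proof of Theorem \ref{main}.}
\emph{Step 1: solution of the regularized problem.}
There are $\eta>0$, $\delta_0>0$ and an open neighborhood $\cU$ of $(g^\circ,\partial)$ with the following properties, for all data in $\cU$, $\delta<\delta_0$ and $\lambda\in[0,1]$:
\begin{itemize}
\item the conditions of Section 4.2 hold, and $\frac12\le h'\le2$ on $\{|z'|\le1\}$ in every chart;
\item $[u^\flat]<M$ when $\lambda=0$;
\item every solution of \eqref{R} with $[u]\le M$ satisfies $[u]<M$ and \eqref{axis}.
\end{itemize}
Otherwise, taking $\eta=1/j$, we could select counterexamples which form a flattening sequence. This is excluded by \eqref{flatten} and Proposition \ref{apriori}. For the second property, note that in the charts $u^\flat$ converges smoothly to $U_G$, with $G=1-|x|^2$. From now on $\eta$ is fixed.

Fix the data and $\delta$. The compact smooth domains $\overline\Omega$ depend smoothly on $\lambda$, and we identify them by diffeomorphisms. For $w\in C^N(\overline\Omega)$, let $\cT_\lambda w$ solve the linear problem obtained from \eqref{R} by using the coefficient $a_\delta(\cX w/\sqrt h)$. This problem is uniformly elliptic and has no term of order zero. By Schauder theory, $\cT$ is a well defined compact map from $[0,1]\times C^N$ to $C^N$.

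The set $\{(\lambda,w):[w]<M\}$ is open and bounded, and there is no fixed point on its boundary. For $\lambda=0$ we have $v=u^\flat$ and $f=1$. Since $a:D_x^2u^\flat=-1$ for every $a\in\cC$, the map $\cT_0$ is constant, with value $u^\flat$. The Leray--Schauder degree \cite{LS} is therefore $1$ for all $\lambda$. We obtain a solution $u_\delta$ of \eqref{R} with $\lambda=1$ and $[u_\delta]<M$.

\smallskip
\emph{Step 2: the limit $\delta\to0$.}
The letters $g,h,X$ denote again the undeformed data \eqref{normal}. These agree with \eqref{deformed} where $h\ge2\delta$. So a subsequence of $u_\delta$ converges locally in $C^2$ on $\{h>0,\ g\ge-\kappa h\}$ to a function $u$. The limit satisfies \eqref{axis} with some $\gamma(z)$, and it satisfies the $C^{2,\alpha}$ bound in every chart. In particular $|u|\le Mh$. Away from the graph of $\gamma$ it is of class $C^{N-1}$ and solves
$$
F(u)+f+\chi\Delta_\eta(u-v)=0.
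$$

We claim that $u=v$ on the collar $\{h>0,\ -\kappa h\le g<0\}$. Let $\Phi=C-\log|v|$, with $C$ such that $\Phi\ge0$. Since $|v|\le C|g|\le Ch$ on the collar, $\Phi\to\infty$ as $g\to0$ or $h\to0$. Also $u=v$ where $g=-\kappa h$. So if $\pm(u-v)-\eps\Phi$ is positive somewhere, it has an interior maximum. At that point $\cX u$ is a multiple of $\cX v$, and it is not zero by \eqref{axis}. Hence the operator $\mathcal P=\Pi(\cX v):(\cX^2\,\cdot\,)^*+\chi\Delta_\eta$ annihilates $u-v$ there, which forces $\mathcal P\Phi\ge0$. But by \eqref{collar}
$$
|v|\,\mathcal P\Phi=-f+\chi\Big(\Delta_\eta v+\frac{|D_xv|^2+\eta^2h|D_zv|^2}{|v|}\Big)<0.
$$
Letting $\eps\to0$ proves the claim.

It follows that $u=0$ on $\{g=0,\ h>0\}$. Since $|u|\le Mh$, the function $u$ extends continuously to $K$ and vanishes on all of $\partial K$.

In $\inte K$ we have $F(u)=-1$ wherever $\cX u\ne0$. By \eqref{axis}, $x\mapsto\cX u(x,z)$ is a local diffeomorphism at $\gamma(z)$. Therefore $\cX u$ takes every direction in each neighborhood of $(\gamma(z),z)$. By continuity, $\Pi(p):(\cX^2u)^*=-1$ at that point for all $p\ne0$, which gives \eqref{umbilic}. This proves (1). The matrix $(X_iX_ju)$ has a definite symmetric part there, so it is invertible. The implicit function theorem gives (2).

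\smallskip
\emph{Step 3: dependence on the data.}
Let the data tend to $(g^\circ,\partial)$, and let $u_j$ be the arrival times. By the bounds in the charts, a subsequence converges in $C^2$ near each compact subset of $K^\circ\cap\{h^\circ>0\}$. On each slice the limit vanishes at the boundary, and at each point it satisfies $a:D_x^2u=-1$ for some $a\in\cC(D_xu)$. By Lemma \ref{comp} it is $u^\circ$.

Suppose that $u_j$ has a critical point $(\gamma_j(z_j),z_j)$ with $h_j(z_j)\to0$ and $z_j\to z_\infty$. In the charts at $z_j$, with our fixed $\eta$, the frames tend to $\partial$ and the defining functions tend to
$$
1+\eta Dh^\circ(z_\infty)\cdot z'-\tfrac12\langle D_x^2P^\circ(0,z_\infty)x',x'\rangle.
$$
As before, $u_j'$ converges in $C^2$ on $\{|z'|\le1\}$ to the arrival time of the slices of this paraboloid. These slices are homothetic, so their extinction time is a positive multiple of $1+\eta Dh^\circ(z_\infty)\cdot z'$. By \eqref{axis} the critical points converge to an interior critical point with $z'=0$. This forces $Dh^\circ(z_\infty)=0$, which is impossible because $h^\circ(z_\infty)=0$.

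So, after shrinking $\cU$, the function $h$ has a positive lower bound at the critical points. By \eqref{axis} so has $g$. This proves (3). Finally, after shrinking $\cU$ again, $g<0$ on $\partial B$ and $a:(\cX^2g)^*\le-c$ on $\overline B$ for all $a\in\cC$. Since $\cU$ is open, $(g+s,X)\in\cU$ for small $s$. Proposition \ref{consistent} gives (4). \qed

\section{A spiralling characteristic point in the Heisenberg group.}
In $\dH^1$ we have $X_1=\partial_{x_1}-\frac{x_2}2\partial_z$, $X_2=\partial_{x_2}+\frac{x_1}2\partial_z$ and $\dil_\ell(x,z)=(\ell x,\ell^2z)$. In this section $(r,\theta)$ are polar coordinates in the $x$-plane. The function $2bz-r^2/2$ solves \eqref{AT} for every $b$. The parameter $b$ is invariant under dilations, and the small bodies of Section 3 correspond to small values of it. We show that, at a certain value of $b$, solutions which are not $C^2$ branch off this family.

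\begin{teo}\label{spiral}
There are $b>0$, $\omega\ne0$ and a smooth nonconstant $\pi$-periodic function $W$ such that, for
$$
u=2bz-\frac{r^2}2+r^2W(\theta+\omega\log r),
$$
the function $t-u$ satisfies the viscosity inequalities for \eqref{LS} at every point of $\R\times\dH^1$. The sets $\{u=t\}$ are entire convex $C^{1,1}$ graphs, smooth except at their only characteristic point. The limits of $\ell^{-2}u\circ\dil_\ell$ as $\ell\to0$ are all the rotations of $u$ about the $z$-axis, and none of them is invariant under this rescaling.
\end{teo}
\begin{proof}
Put $A=b+W'$ and $B=1-2W-\omega W'$. Then $\cX u=r(-Be_r+Ae_\theta)$ and $(\cX^2u)^*=-I+D_x^2(r^2W)$. For $W$ small in $C^2$, the equation $F(u)=-1$ on $\{r>0\}$ says that the quadratic form $D_x^2(r^2W)$ vanishes on $Ae_r+Be_\theta$. This reads
\begin{equation}\label{ode}
A^2(2W+3\omega W'+\omega^2W'')+2AB(W'+\omega W'')+B^2(2W+\omega W'+W'')=0.
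\end{equation}
We find periodic solutions by Hopf bifurcation, using the method of \cite{CR}. The linear part of \eqref{ode} is
$$
(1+b\omega)^2(W''+4W)+\Lambda_1W+\Lambda_2W',
$$
where $\Lambda_1=2(1+b^2)-4(1+b\omega)^2$ and $\Lambda_2=(1+3b^2)\omega+2b$. We have $\partial_\omega\Lambda_2\ne0$, and along the curve $\Lambda_2=0$
$$
\Lambda_1=\frac{2(1+b^2)(9b^4+4b^2-1)}{(1+3b^2)^2}.
$$
So $(\Lambda_1,\Lambda_2)$ has a nondegenerate zero at $b_*=\frac13(\sqrt{13}-2)^{1/2}$, $\omega_*=-2b_*/(1+3b_*^2)$.

Substitute $W(s)=\eps(\cos2s+w(s))$ in \eqref{ode} and divide by $\eps$. Here $w$ is a $\pi$-periodic $C^2$ function orthogonal to $\cos2s$ and $\sin2s$. We get a smooth map of $(\eps,w,b,\omega)$ with values in the continuous $\pi$-periodic functions, and it vanishes at $(0,0,b_*,\omega_*)$. At that point, its derivative in $(b,\omega)$ is an isomorphism onto the span of $\cos2s$ and $\sin2s$. Its derivative in $w$ is an isomorphism onto the orthogonal complement. The implicit function theorem gives a solution for each small $\eps\ne0$. It is smooth, because the coefficient of $W''$ in \eqref{ode} does not vanish. It takes both signs, and $\omega\ne0$.

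The function $u$ is $C^{1,1}$, with $D_x^2u=-I+O(\eps)$, and $\cX u$ vanishes exactly on the $z$-axis. It remains to check the equation there. If $\varphi$ touches $t-u$ from above at a point of the axis, then $\varphi_t=1$ and $\cX\varphi=0$. Restricting to the horizontal lines through that point, we get $(\cX^2\varphi)^*\ge(1-2\min W)I\ge I$. This gives the subsolution inequality. The other one follows in the same way from $\max W\ge0$. Finally, $\ell^{-2}u\circ\dil_\ell$ is $u$ composed with the rotation by the angle $\omega\log\ell$, which proves the last assertion.
\end{proof}

\section{Appendix.}
We prove here the two lemmas stated in Section 5.

\begin{proof}[Proof of Lemma \ref{liouville}]
Write $r=|x|$. The ratio of the radial to the tangential eigenvalue of $a_d(x)$ is $e(r)=d_1^2/(r^2+d_1^2)$, where $d_1^2=(1-1/m)d^2$. The coefficient $y(r)$ of $\psi$ along a spherical harmonic of degree $l$ therefore satisfies
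$$
e\,y''+\frac{m-1}r\,y'-\frac\mu{r^2}\,y=0,\qquad\mu=l(l+m-2).
$$

For $l=0$, the $C^2$ function $y(|x|)$ satisfies $a:D^2y=0$ for some $a\in\cC$ at each point, the origin included by continuity. Since $a:D^2|x|^2>0$, the maximum principle on balls shows that $y$ is constant.

For $l\ge1$ we have $y(0)=0$, and the maximum principle holds because $\mu>0$. If $l=1$, then $r$ is a solution, so $y(r)=y(R)r/R$ on each interval $[0,R]$.

If $l\ge2$, then $\mu\ge2m$. By \eqref{alpha} we can choose $\beta$ with $2+\alpha<\beta<2m/(m-1)$. The operator applied to $r^\beta+C$ gives
$$
\big(\beta(\beta-1)e+(m-1)\beta-\mu\big)r^{\beta-2}-\mu Cr^{-2}.
$$
Since $e\to0$ at infinity, this is negative for all $r>0$ if $C$ is large. By the growth assumption, $|y|\le\eps(r^\beta+C)$ for every $\eps>0$. So $y=0$.
\end{proof}

For the second lemma we use Oleinik's inequality \cite{OR} in a local form. Let $A\ge0$ be a $C^2$ field of symmetric matrices on a ball. At the center, for every symmetric $S$,
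\begin{equation}\label{oleinik}
|\partial_lA:S|^2\le C\,\|\partial_lA\|_{C^1}\tr(SAS),
\end{equation}
where $C$ depends only on $n$ and on the radius. To see this, note that a nonnegative function $y$ on an interval satisfies $y'(0)^2\le C\|y'\|_{C^1}y(0)$, by Taylor's formula. Diagonalize $A$ at the center, with eigenvectors $\xi_i$ and eigenvalues $\mu_i$. Apply the scalar inequality to $\langle A(\xi_i\pm\xi_k),\xi_i\pm\xi_k\rangle$. We get $\langle\partial_lA\,\xi_i,\xi_k\rangle^2\le C\|\partial_lA\|_{C^1}(\mu_i+\mu_k)$, and \eqref{oleinik} follows.

\begin{proof}[Proof of Lemma \ref{top}]
All estimates are local, and $o(1)$ refers to $j\to\infty$. By interpolation, $\psi_j\to0$ in $C^{N-1}$. Write $L=A:D^2+b\cdot D$ and $L_j=A_j:D^2+b_j\cdot D$, where
$$
A_j=\cA_j(q,D\psi_j),\qquad b_j=\partial_p\cB_j(q,D\psi_j)+\partial_p\cA_j(q,D\psi_j):D^2\psi_j.
$$
Then $A_j$ is bounded in $C^{N-1}$, $A_j\to A$ in $C^2$, and $b_j\to b$ uniformly.

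We apply $\partial^\beta$ to the equation. For $|\beta|=N$, the derivatives of $\psi_j$ of order greater than $N$ occur only in the left-hand side of
\begin{equation}\label{diffN}
L_j\partial^\beta\psi_j+\sum_l\beta_l\,\partial_lA_j:D^2\partial^{\beta-e_l}\psi_j=R_j^\beta.
\end{equation}
Up to $o(1)$, the remainder is a linear combination of the terms $\partial^\gamma A:D^2\partial^{\beta-\gamma}\psi_j$ with $|\gamma|=2$ and $\partial^\gamma b\cdot D\partial^{\beta-\gamma}\psi_j$ with $|\gamma|=1$, where $\gamma\le\beta$. Indeed, every other term either tends to $\partial_q^\beta\cB(q,0)=0$, or is a bounded quantity times a derivative of $\psi_j$ of order less than $N$. Hence
\begin{equation}\label{rem}
|R_j^\beta|\le C(|D^2A|+|Db|)|D^N\psi_j|+o(1),
\end{equation}
and $R_j^\beta=o(1)$ if $\beta$ involves only $z$. In the same way,
\begin{equation}\label{diffN1}
|L_j\partial^\beta\psi_j|\le C|DA|\,|D^N\psi_j|+o(1)\qquad\text{for }|\beta|=N-1.
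\end{equation}
Omitting the index $j$, set
$$
E_i=\sum_{|\beta|=i}(\partial^\beta\psi_j)^2,\qquad J_i=\sum_{|\beta|=i}\langle A_jD\partial^\beta\psi_j,D\partial^\beta\psi_j\rangle.
$$
Then $L_jE_i=2J_i+2\sum_{|\beta|=i}\partial^\beta\psi_j\,L_j\partial^\beta\psi_j$. If $S=D^2\partial^\gamma\psi_j$ with $|\gamma|=N-1$, then $\tr(SA_jS)\le J_N$.

\smallskip
(1) Recall that $E_N$ is bounded and that $D_zA_j\to0$ in $C^1$. By \eqref{oleinik}, \eqref{diffN} and \eqref{rem},
$$
L_jE_N\ge J_N-C,\qquad L_j|D_z^N\psi_j|^2\ge-\eps_j(1+J_N),
$$
where $0<\eps_j\to0$. So $W_j=|D_z^N\psi_j|^2+\eps_jE_N$ satisfies $L_jW_j\ge-o(1)$. Since $\ulim W_j=w$, the claim follows from the stability of subsolutions under upper limits \cite[Section 6]{CIL}.

\smallskip
(2) We treat case (b). Case (a) is the same, with the variable $s$ absent. The assumptions are preserved by $C^{N+2}$ changes of the variable $x$. Choose coordinates $(y,s,z)$ centered at $q_0$, with $y\in\R^{m-1}$. The second derivatives in $L'$ then involve only $y$. After a linear change we may assume that, at $x_0$, the principal part of $L'$ is $\Delta_y$ and the coefficient of $\partial_s$ is $1$.

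Let $\theta>0$ be small. Replace $(y,s,z)$ by $(\theta y,\theta^2s,\theta z)$ and multiply the equation by $\theta^2$. Consider the ball of radius $\theta^{-1/2}+1$ in the new variables. On it, the coefficients $A$ and $b$ differ from those of
$$
\Delta_y+\partial_s
$$
by less than $\eps$, in $C^2$ and in $C^1$ respectively, where $\eps=\eps(\theta)\to0$ as $\theta\to0$. The term $\chi\Delta$ is negligible, because the ball corresponds to a neighborhood of $q_0$ of size $O(\theta^{1/2})$ and $\chi$ vanishes to infinite order.

We fix $\theta$ and let $j\to\infty$, working in the new variables on the ball of radius $\theta^{-1/2}$. The constants below do not depend on $\theta$. From \eqref{oleinik}--\eqref{diffN1} we get
\begin{equation}\label{bern}
L_jE_N\ge J_N-C\eps E_N-o(1),\qquad L_jE_{N-1}\ge2J_{N-1}-o(1).
\end{equation}
For $|\beta|=N-1$ we have $|D_y\partial^\beta\psi_j|^2\le J_{N-1}+C\eps E_N$. Moreover
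$$
\partial_s\partial^\beta\psi_j=L_j\partial^\beta\psi_j-A_j:D^2\partial^\beta\psi_j-(b_j-e_s)\cdot D\partial^\beta\psi_j.
$$
Since $|A_j:S|^2\le\tr A_j\,\tr(SA_jS)$, this identity and \eqref{diffN1} give
$$
|\partial_s\partial^\beta\psi_j|^2\le CJ_N+C\eps E_N+o(1).
$$
The remaining derivatives of order $N$ involve only $z$, and they tend to $0$ because $w=0$. For small $\eps$ we conclude that $E_N\le C(J_N+J_{N-1})+o(1)$. Then, by \eqref{bern},
$$
L_j(E_N+E_{N-1})\ge cE_N-o(1),\qquad c>0.
$$

Since $E_{N-1}\to0$, the function $\overline E=\ulim E_N$ satisfies $L\overline E\ge c\overline E$ in the viscosity sense. It is bounded independently of $\theta$, because the rescaling decreases all derivatives. For a small $c_1>0$, the function $\Phi=\sum_i\cosh(c_1q_i)$ satisfies $L\Phi<c\Phi$. Comparing $\overline E$ with a multiple of $\Phi$ on the ball of radius $\theta^{-1/2}$, we obtain $\overline E(0)\le C\exp(-c_2\theta^{-1/2})$. In the original variables this gives
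$$
\ulim|D^N\psi_j|^2(q_0)\le C\theta^{-4N}\exp(-c_2\theta^{-1/2}).
$$
Letting $\theta\to0$ finishes the proof.
\end{proof}

\end{document}
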